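\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\one}{\mathbf 1}

\title{Spectral independence without marginal bounds:\\ worst-case and typical mixing of the Glauber dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Pham and Vuong showed that on a bounded-degree graph, spectral independence gives the Glauber dynamics an optimal spectral gap, however small the marginals of the Gibbs distribution are. We ask whether it also gives rapid mixing. For spin systems whose interactions may depend on the edge and on the number $n$ of sites, the answer depends on the starting state.
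\begin{itemize}
\item From the worst start it does not give even polynomial mixing. We construct pairwise systems with $8$ spins and maximum degree $5$ that are $2^{-n}$-spectrally independent and have mixing time $2^{\Omega(\sqrt n)}$. Under every pinning, each eigenvalue of the dynamics is within $2^{-n}$ of the corresponding eigenvalue for independent spins. The energies are integers with $O(\sqrt n)$ binary digits.
\item From a starting configuration that is typical for the Gibbs distribution, every $(C,\eta)$-spectrally independent $q$-spin system of maximum degree $\Delta$ mixes in $O_{C,\eta}(\Delta^{C}n\log(qn))$ steps. This follows from an eigenvalue comparison of the kind recently proved for two spins by Chandrasekaran, Gaitonde, Moitra and Vasilyan.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices, also called sites, with maximum degree at most $\Delta\ge1$. A \emph{$q$-spin system} on $G$ has a nonnegative $q\times q$ matrix $A_{uv}$ on each edge and a positive vector $h_v$ at each site. Its Gibbs distribution on $[q]^V$ is
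\[
\mu(\sigma)\ \propto\ \prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v)\prod_{v\in V}h_v(\sigma_v).
\]
One step of the \emph{Glauber dynamics} picks a uniformly random site and redraws its spin from $\mu$, given all other spins. We write $P$ for the transition matrix on the support of $\mu$. The \emph{mixing time} $\tmix$ is the least $t$ such that $\|P^t(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le1/4$ for every $\sigma$ in the support. If $\gamma$ is the spectral gap of $P$ and $\mu_{\min}$ is the least positive value of $\mu$, then (see \cite{LP17})
\begin{equation}\label{eq:gapmix}
\tmix\le\left\lceil\gamma^{-1}\log(4/\mu_{\min})\right\rceil .
\end{equation}

Spectral independence, introduced by Anari, Liu and Oveis Gharan \cite{ALO20} and extended to many spins in \cite{CGSV21,FGYZ21}, is a standard way to bound these quantities. It asks that correlations between sites be small in operator norm, whichever spins are pinned; see Definition~\ref{def:si}. For a $(C,\eta)$-spectrally independent system with $C,\eta,\Delta$ fixed, there are two basic theorems.
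\begin{itemize}
\item If all nonzero conditional marginals are at least a constant $b>0$, then $\tmix=O(n\log n)$. This is due to Chen, Liu and Vigoda \cite{CLV21}; see also \cite{BCC22}.
\item With no assumption on the marginals, $\gamma=\Omega(1/n)$. This is due to Jain, Pham and Vuong \cite{JPV21}. They state it for a single interaction matrix, but the proof uses only the Markov property of $\mu$.
\end{itemize}

The second theorem does not see the size of the interactions at all, whereas the mixing bound that it gives through \eqref{eq:gapmix} does. There are reasons to suspect that this is a loss in the proof. Under a related spectral hypothesis, Miao and Yin \cite{MY26} obtained mixing bounds that depend only logarithmically on $1/b$. For the down-up walk on a strongly log-concave distribution, the dependence on $\mu_{\min}$ can be removed entirely \cite{ALOVV21}. We therefore ask:
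\begin{quote}
\emph{Under the hypotheses of \cite{JPV21} alone, does the Glauber dynamics mix in $O(n\log n)$ steps, or at least in polynomially many?}
\end{quote}

\subsection{Our results}

Our main result is a negative answer, even under nearly perfect spectral information. Given a pinning that leaves a set $F$ of sites free, let $\cL_F$ denote $|F|$ times the difference between the identity and the Glauber transition matrix of the pinned system. For independent $q$-valued spins, the eigenvalues of $\cL_F$ are the integers $0\le i\le|F|$, with multiplicities $\binom{|F|}{i}(q-1)^i$.

\begin{theorem}\label{thm:slow}
There is a constant $c_0>0$ such that for every sufficiently large $n$ there is an $8$-spin system on an $n$-vertex graph of maximum degree at most $5$, with strictly positive edge-dependent interactions, that has the following properties.
\begin{enumerate}
\item[(a)] Its Gibbs distribution is $(2^{-n},2^{-n})$-spectrally independent.
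\item[(b)] Under every pinning, the ordered eigenvalues of $\cL_F$ are within $2^{-n}$ of those for $|F|$ independent $8$-valued spins. In particular, $\gamma\ge(1-2^{-n})/n$.
\item[(c)] The Glauber dynamics satisfies
\[
\tmix\ge2^{c_0\sqrt n}\qquad\text{and}\qquad\tmix\ge c_0\,n^{-4}\log(1/\mu_{\min}).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (b), (c) and \eqref{eq:gapmix}, these systems have $\tmix=(\log(1/\mu_{\min}))^{1+o(1)}$. So the exponent of $\log(1/\mu_{\min})$ in the bound obtained from \cite{JPV21} cannot be lowered, even at the price of an arbitrary polynomial in $n$. The Gibbs distribution is proportional to $e^{-3n\cH}$, where the energy $\cH$ takes integer values with $O(\sqrt n)$ binary digits. By \eqref{eq:gapmix}, every example with superpolynomial mixing time must have superpolynomially large energies.
\end{remark}

The closest earlier work concerns pivot rules and local search. Matou\v{s}ek and Szab\'o \cite{MS06} found functions on $\{0,1\}^n$ with a unique local minimum in every subcube, on which random descent takes $2^{\Omega(n^{1/3})}$ steps. Hansen and Zwick \cite{HZ16} improved this to $2^{\Omega(\sqrt{n\log n})}$. By the argument of Proposition~\ref{prop:spectrum}, such functions give slowly mixing spectrally independent measures at low temperature. However, they are not built from local terms, so they lie outside the setting of \cite{CLV21,JPV21}.

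For pairwise energies of bounded degree, two kinds of slow examples are known. In the first, every descent from some state is exponentially long (see \cite{KVo26}). Such examples cannot have a unique local minimum in every subcube, because that property forces a short descent. In the second, uniqueness holds and steepest descent is slow, but random descent takes polynomial time \cite{KV24,KV25}. We know of no earlier bounded-degree example that combines uniqueness under all pinnings with superpolynomial random dynamics.

Our construction is a binary counter, as in \cite{KM72}. The idea of letting activity in the low digits delay the high digits comes from the lower bounds for random pivoting in \cite{MS06,FHZ11}. The new ingredient is a delay mechanism that uses only local terms and creates no second local minimum under any pinning.

Our second result shows that slow starting states always have small total mass.

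\begin{theorem}\label{thm:typical}
Let $\mu$ be the Gibbs distribution of a $(C,\eta)$-spectrally independent $q$-spin system on an $n$-vertex graph of maximum degree at most $\Delta$. Put
\begin{equation}\label{eq:K}
K=12(C+1)(1-\eta)^{-2C}(22\Delta)^{C}.
\end{equation}
For every $\varepsilon\in(0,1)$ and every integer $t\ge Kn\log(qn/\varepsilon)$,
\[
\E_{\sigma\sim\mu}\,\|P^t(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le\varepsilon .
\]
\end{theorem}

\begin{remark}
The chain here starts from a single configuration, which in general is not a warm start. The spectral gap alone gives $O(n^2\log q)$ steps from a typical configuration. The order $n\log n$ is already needed for independent uniform spins.

Theorem~\ref{thm:typical} is a short deduction from a lower bound on all eigenvalues. For $q=2$, such a bound was proved by Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV26}, from a Poincar\'e inequality for all pinnings and a side condition such as bounded degree. We use their method, which has its origin in \cite{KP23}. We include a proof because we need general $q$ and a constant that visibly does not involve the marginals.
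\end{remark}

\subsection{Concluding remarks and future directions}

A marginal bound can thus be dropped when one wants the spectral gap or mixing from a typical state, but not when one wants worst-case mixing. We leave two questions open. First, our delay mechanism needs several bits to share a site. Can a spectrally independent Ising model of bounded degree mix in superpolynomial time? Second, in continuous time the mixing time of a reversible chain is at most a constant times the sum of the reciprocals of its nonzero eigenvalues \cite[Chapter~4]{AF02}. For fixed $C,\eta,\Delta,q$ this is $2^{O(n)}$, whatever the interactions. Where between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ does the truth lie?

\section{Preliminaries}

\subsection{Pinnings and the Glauber operator}

A \emph{pinning} fixes the spins outside a set $F\subseteq V$ to values that have positive probability. The sites of $F$ are \emph{free}. For $S\subseteq V$, let $P_S$ be conditional expectation given the spins outside $S$. It is an orthogonal projection of $L^2(\mu)$. We write $P_v=P_{\{v\}}$ and
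\[
\cL=\sum_{v\in V}(I-P_v),\qquad\text{so that}\qquad P=I-\cL/n .
\]
The operator $\cL_F$ is the same sum over $v\in F$, taken for the pinned measure. The eigenvalues of $P$ are nonnegative.

\subsection{Spectral independence}

\begin{definition}\label{def:si}
Let $C\ge0$ and $0\le\eta<1$. The measure $\mu$ is \emph{$(C,\eta)$-spectrally independent} if, under every pinning with $|F|\ge2$ and for all functions $f_v:[q]\to\mathbb R$,
\[
\sum_{u,v\in F,\ u\ne v}\Cov\big(f_u(\sigma_u),f_v(\sigma_v)\big)\le\min\{C,\eta(|F|-1)\}\sum_{v\in F}\Var\big(f_v(\sigma_v)\big).
\]
\end{definition}

The left side is the quadratic form of the influence matrix, which is self-adjoint with respect to the marginals. So this is the definition used in \cite{JPV21}.

\begin{theorem}[\cite{ALO20,FGYZ21,CGSV21}]\label{thm:ALO}
If $\mu$ is $(C,\eta)$-spectrally independent, then under every pinning the spectral gap of $\cL_F$ is at least $\prod_{i=1}^{|F|-1}(1-\min\{\eta,C/i\})$.
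\end{theorem}

We also use the converse direction.

\begin{fact}[cf.~\cite{AJKPV24}]\label{fact:converse}
Let $0\le\delta<1/2$. If $\cL_F$ has spectral gap at least $1-\delta$ under every pinning, then $\mu$ is $(2\delta,2\delta)$-spectrally independent.
\end{fact}

\begin{proof}
For $f=\sum_vf_v(\sigma_v)$ we have $\|(I-P_v)f\|^2=\|(I-P_v)f_v\|^2\le\Var(f_v)$. Hence $\Var(f)\le(1-\delta)^{-1}\sum_v\Var(f_v)\le(1+2\delta)\sum_v\Var(f_v)$.
\end{proof}

\section{Slow mixing from a worst-case start}

The system is a $k$-digit binary counter at very low temperature. A digit equal to $1$ holds a large amount of energy. It releases this energy by sending a domain wall along a path, which we call its \emph{track}. When the wall arrives, that digit and all lower digits flip. If the lowest digit equal to $1$ always goes first, the counter decreases by one at a time and runs for about $2^k$ rounds.

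The difficulty is to hold the higher walls back. A stationary barrier will not do: if we pin the sites that maintain it, there is a local minimum on each side of it. Instead, we send a signal backwards along the track on two wires of different speeds, and make the wall retreat wherever the wires disagree. Each change of the signal returns the wall to its start, while a constant signal lets it through. The wires are stored in the same sites as the wall. Pinning a site where they disagree therefore also cuts the track, and no second minimum appears.

\subsection{The spin system}

Let $k$ be a large integer and put
\[
w=1000k,\qquad m=100w,\qquad\ell=350w .
\]
Each spin consists of three bits. We first prescribe a \emph{response} for each site, as a function of the spins at other sites. We then give an energy for which the response is the best spin. The notation $\xi\leftarrow\zeta$ means that the response sets the bit $\xi$ to $\zeta$, and we call $\zeta$ the \emph{source} of $\xi$. Bits that are not mentioned have source $0$. Addition modulo $2$ is written $\oplus$.

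\paragraph{Gates.} For $1\le j\le k$, the site $\mathsf g_j$ has bits $x'_j$ and $y'_j$. Put $y_j=x_j'\oplus y_j'$ and $y_{k+1}=0$. The $y_j$ are the digits of the counter. The response is
\[
x_j'\leftarrow x_j,\qquad y_j'\leftarrow y_{j+1},
\]
where $x_j$ is the output of track $j$, defined below.

\paragraph{Delay line.} For $1\le i\le300w$, the site $\mathsf d_i$ has a bit $d_i$. We set $d_1\leftarrow y_1$, and $d_i\leftarrow d_{i-1}$ for $i\ge2$.

\paragraph{Selectors.} The site $\mathsf s_0$ has bits
\[
(e_0,e_1,e_2)\leftarrow(y_1,\,d_{150w},\,d_{300w}).
\]
For $1\le j\le k$, the site $\mathsf s_j$ has bits $c_j,c_j^*,p_j$. We set $p_j\leftarrow y_j$ and
\[
(c_1,c_1^*)\leftarrow(e_0,\ e_0\oplus e_1\oplus e_2),\qquad
(c_{j+1},c_{j+1}^*)\leftarrow\begin{cases}(c_j,c_j^*)&\text{if }p_j=0,\\ (c_j^*,c_j^*)&\text{if }p_j=1.\end{cases}
\]
The bit $c_j$ is the signal for track $j$.

\paragraph{Tracks.} For $1\le j\le k$, track $j$ has sites $(j,r)$ for $1\le r\le\ell$. We drop the index $j$ and call their bits $z_r,a_r,b_r$. The \emph{input} of the track is $z_0:=y_{j+1}$, and its \emph{output} is $x_j:=z_\ell$. The two wires are
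\[
a_m,b_m\leftarrow c_j,\qquad\text{and for }r<m,\qquad b_r\leftarrow b_{r+1},\qquad
a_r\leftarrow\begin{cases}a_{r+1}&r\text{ odd},\\ a_{r+2}&r\text{ even}.\end{cases}
\]
For $r>m$, both $a_r$ and $b_r$ have source $0$. The response sets $z_r$ according to the \emph{new} values of $a_r$ and $b_r$:
\[
z_r\text{ becomes }\begin{cases}z_{r-1}&\text{if }a_r=b_r\quad(\text{a \emph{forward} update}),\\ z_{r+1}&\text{if }a_r\ne b_r\quad(\text{a \emph{backward} update}).\end{cases}
\]
Updates at positions $r\ge m$ are always forward.

\medskip
There are $\Theta(k^2)$ sites. Given a large $n$, take the largest $k$ that fits and add isolated sites whose bits have source $0$. Then $n=\Theta(k^2)$.

\paragraph{The energy.} Call a bit \emph{ordinary} if it is not of the form $z_r$, $x_j'$ or $y_j'$. Say that $\xi'$ \emph{reads} $\xi$ if $\xi$ occurs in the source of $\xi'$. Among ordinary bits this relation is acyclic, so we can define
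\[
\omega(\xi)=2\ell+1+\sum_{\xi'\text{ reads }\xi}\omega(\xi')\qquad(\xi\text{ ordinary}).
\]
Thus $\omega(\xi)/(2\ell+1)$ counts the chains that start at $\xi$ and in which each bit is read by the next. Such a chain is determined by its last bit, by the choice between $e_1$ and $e_2$ if it starts on the delay line, and by the number of bits $c^*_j$ on it. There are at most $6n(k+1)$ chains, so $\omega(\xi)=O(n^2)$. Fix an integer $R=O(n^2)$ larger than $3\max\omega$, and hence larger than $\ell$. Put
\[
W_1=R,\qquad M_j=W_j+R,\qquad W_{j+1}=W_j+M_j+R,\qquad\omega(x_j')=\omega(y_j')=W_j .
\]
Then $W_j,M_j=O(2^jn^2)$.

On each track, let $\chi_r=1$ if $a_r\ne b_r$ and $\chi_r=-1$ otherwise, and let $\chi_0=0$. The energy is
\begin{equation}\label{eq:energy}
\cH=\sum_{\xi}\omega(\xi)\,\one[\xi\ne\text{source of }\xi]\ +\ \sum_{j=1}^k\ \sum_{r=0}^{\ell-1}(M_j+r\chi_r)\,\one[z_r\ne z_{r+1}].
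\end{equation}
The first sum is over all bits except the $z_r$, and the inner sum refers to track $j$. We call the terms of the second sum \emph{wall terms}. Let $\mu\propto e^{-\beta\cH}$ with $\beta=3n$.

Each source is a constant or a function of one other site, so each term of $\cH$ involves at most two sites. A gate has at most five neighbours, and every other site has at most four. All terms are nonnegative integers, they all vanish at the all-zero configuration $\mathbf 0$, and
\begin{equation}\label{eq:range}
\max\cH=O(2^kn^3).
\end{equation}

\begin{lemma}\label{lem:response}
Fix all spins except the one at a site $v$. The response of $v$ is the unique spin that minimizes $\cH$. Hence every other spin has conditional probability at most $e^{-\beta}$.
\end{lemma}

\begin{proof}
We show that any spin other than the response can be strictly improved.

Suppose that a bit $\xi$ of $v$, other than a $z_r$, differs from its source. Flipping $\xi$ saves $\omega(\xi)$ in its own term. If $\xi$ is ordinary, the flip can also change the terms of the bits that read $\xi$, and it can change one wall term by at most $2\ell$. The total increase is less than $\omega(\xi)$. If $\xi$ is $x_j'$ or $y_j'$, the flip changes $y_j$. For $j=1$ this affects the terms of $p_1,d_1,e_0$, of total weight less than $W_1$. For $j\ge2$ it affects the terms of $p_j$ and $y'_{j-1}$ and the first wall term of track $j-1$. Their total weight is less than $R+W_{j-1}+M_{j-1}=W_j$.

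It remains to treat a site $(j,r)$ at which only $z_r$ is wrong. If $r=\ell$, correcting it saves at least $M_j-\ell$ and costs at most $W_j<M_j-\ell$. If $r<\ell$ and $z_{r-1}=z_{r+1}$, correcting it removes two positive wall terms. If $r<\ell$ and $z_{r-1}\ne z_{r+1}$, the choice $z_r=z_{r-1}$ costs $M_j+r\chi_r$, while the choice $z_r=z_{r+1}$ costs $M_j+(r-1)\chi_{r-1}$. The first is smaller when $\chi_r=-1$ and larger when $\chi_r=1$. This is the prescribed response.

The last assertion holds because $\cH$ is integer valued.
\end{proof}

\subsection{The spectrum under pinnings}

A site is \emph{stable} if its spin equals its response.

\begin{lemma}\label{lem:unique}
Under every pinning there is exactly one configuration in which all free sites are stable.
\end{lemma}

\begin{proof}
A minimizer of $\cH$ is such a configuration. For uniqueness, take any such configuration.

We claim that $\chi_r=\chi_{r+1}$ whenever $r$ and $r+1$ are both free positions of a track. For $r\ge m$, both equal $-1$. For $r<m$ we have $b_r=b_{r+1}$. We also have $a_r=a_{r+1}$: for odd $r$ this is the response of $r$, and for even $r$ both bits equal $a_{r+2}$. This proves the claim. So on each maximal interval of free positions, either all sites copy $z$ from the left or all copy it from the right. If the interval contains $\ell$, they copy from the left.

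It follows that $x_j$ equals the $z$-bit of the last pinned site of track $j$, or equals $y_{j+1}$ if the track has no pinned site. Going through $j=k,k-1,\dots,1$, we see that the pinning determines $x_j$ and the spin of $\mathsf g_j$. It then determines all ordinary bits, because the reading relation is acyclic. These determine the direction of copying on each free interval, and hence all the $z_r$.
\end{proof}

\begin{proposition}\label{prop:spectrum}
Under every pinning, the ordered eigenvalues of $\cL_F$ are within $\delta:=14ne^{-\beta/2}$ of those for $|F|$ independent $8$-valued spins.
\end{proposition}

\begin{proof}
Conjugate $\cL_F$ by the square root of the pinned measure to get a symmetric matrix. Let $\sigma,\sigma'$ differ only at $v$. The corresponding entry is $-\sqrt{P_v(\sigma,\sigma')P_v(\sigma',\sigma)}$. At most one of $\sigma_v,\sigma_v'$ is the response, so this entry has absolute value at most $e^{-\beta/2}$. Each row has at most $7n$ nonzero off-diagonal entries. The diagonal entry at $\sigma$ is $\sum_{v\in F}(1-P_v(\sigma,\sigma))$, which is within $7ne^{-\beta}$ of the number of unstable free sites of $\sigma$. The matrix is therefore within $\delta$, in operator norm, of the diagonal matrix that counts unstable free sites.

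We finish with a count familiar from unique sink orientations \cite{WH88,SW01}. For $S\subseteq F$, Lemma~\ref{lem:unique} shows that exactly $8^{|F|-|S|}$ configurations of $F$ are stable at all sites of $S$. By inclusion--exclusion, exactly $\binom{|F|}{i}7^i$ configurations have $i$ unstable free sites. Weyl's inequality completes the proof.
\end{proof}

\subsection{The dynamics at zero temperature}

In this subsection each site carries an independent Poisson clock of rate $1$, and adopts its response whenever its clock rings.

A \emph{route} is a finite sequence of sites. Starting at a time $s$, wait for a ring of its first site, then for a later ring of its second site, and so on. The time of the last ring is the \emph{arrival time} of the route from $s$. If the route is deterministic of length $L$ and $s$ is a stopping time, the arrival time minus $s$ is a sum of $L$ independent exponentials of mean $1$. We call the arrival \emph{punctual} if it is within $w$ of $s+L$. For $L\le450w$, the Chernoff bound gives
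\begin{equation}\label{eq:punctual}
\mathbb P[\text{not punctual}]\le2\exp\left(-\frac{w^2}{2(L+w)}\right)\le2e^{-k}.
\end{equation}

A track has its \emph{wall at $\rho\in\{0,\dots,\ell\}$} if $z_r$ equals the input for $r\le\rho$ and differs from it for $r>\rho$. While the input is constant, this form is preserved. The wall moves up by one at a forward update of position $\rho+1$, and down by one at a backward update of position $\rho$. Nothing else moves it, and a wall at $\ell$ stays there. In particular:
\begin{equation}\label{eq:speed}
\parbox{0.85\textwidth}{if $\rho\le r_1$ at time $s$, then the wall cannot reach $r_2>r_1$ before the arrival time of the route $r_1+1,\dots,r_2$ from $s$.}
\end{equation}

A change of $c_j$ is a \emph{tick} of track $j$. The next lemma says that a tick returns the wall to its start.

\begin{lemma}\label{lem:sweep}
Suppose that a track has a tick at time $s$, and that just before it all $a_r,b_r$ with $r\le m$ equal $c_j$. Let $\varphi_r$ be the arrival time from $s$ of the route
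\[
m,\ m-1,\ \dots,\ 2,\ 1,\ 2,\ \dots,\ r,
\]
which has length $m+r-1$. Assume that these arrivals and the $O(m)$ others used in the proof are punctual. Then the following hold until the next tick.
\begin{enumerate}
\item[(i)] From time $\varphi_1\le s+101w$ on, all $a_r,b_r$ with $r\le m$ equal the new value of $c_j$.
\item[(ii)] Suppose also that the input is constant and that $\rho\le70w$ at time $s$. Then $\rho\le90w$ before time $\varphi_1$. From then on the wall moves only upwards, and it reaches $r$ at time $\varphi_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shift time so that $s=0$. For $r\le m$, the bit $b_r$ changes exactly once, at the arrival time $\tau^b_r$ of the route $m,m-1,\dots,r$. The bit $a_r$ changes exactly once, at the arrival time $\tau_r^a$ of the route through the even positions from $m$ down to $r$, followed by $r$ itself if $r$ is odd. The second route is a subsequence of the first, so $\tau_r^a\le\tau_r^b\le\tau^b_1=\varphi_1$. This proves (i). It also shows that an update of position $r$ is backward exactly when it occurs in $[\tau_r^a,\tau_r^b)$. By punctuality,
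\[
\tau_r^a\le51w-r/2+2,\qquad\tau_r^b\ge99w-r+1 .
\]

For (ii), we bound the wall by a barrier that travels between the two wires. Put $s_{90w}=7.5w$. For $1\le r\le90w$, let $s_{r-1}$ be the first ring of position $r$ after $s_r$. These are arrival times from $7.5w$, so $|s_r-(97.5w-r)|\le w$. Comparing the bounds gives
\begin{equation}\label{eq:between}
\max\{\tau_r^a,\tau_{r+1}^a\}\le s_r<s_{r-1}<\tau_{r+1}^b<\tau_r^b\qquad(1\le r\le90w).
\end{equation}

By \eqref{eq:speed}, the wall cannot pass $90w$ before time $19w$. So $\rho\le90w$ up to time $s_{90w}$. Suppose that $\rho\le r$ at time $s_r$, where $r\ge1$. By \eqref{eq:between}, all updates of positions $r$ and $r+1$ during $(s_r,s_{r-1}]$ are backward. Hence the wall stays at or below $r$, and the update of $r$ at time $s_{r-1}$ leaves $\rho\le r-1$.

By induction, $\rho=0$ at time $s_0$. Updates of position $1$ remain backward until $\tau_1^b=\varphi_1$, so the wall waits at $0$ until then. From $\varphi_1$ on, every update is forward, which gives the last assertion.
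\end{proof}

For an integer $1\le N<2^k$, write $N=\sum_{j=1}^kN_j2^{j-1}$ with $N_j\in\{0,1\}$, and put $N_{k+1}=0$. Let $j(N)$ be the least $j$ with $N_j=1$. The following configurations are those in which the counter shows $N$ and the wall of track $j(N)$ has just arrived.

\begin{definition}\label{def:type}
A configuration has \emph{type $N$} if:
\begin{enumerate}
\item $x_j'=N_j\oplus N_{j+1}$ and $y_j'=N_{j+1}$ for all $j$, so that $y_j=N_j$;
\item every ordinary bit equals its source;
\item track $j$ has its wall at $\ell$ if $N_j=0$ or $j=j(N)$, and at a position at most $60w$ otherwise.
\end{enumerate}
\end{definition}

Configurations of every type exist. In such a configuration $p_j=N_j$, while all of $d_i,e_i,c_j,c_j^*$, and $a_r,b_r$ for $r\le m$, equal $N_1$. All gates are stable except $\mathsf g_{j(N)}$, whose bit $x'_{j(N)}$ is out of date.

\begin{proposition}\label{prop:round}
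Start from a configuration of type $N\ge2$. With probability $1-O(ne^{-k})$, the first change of an output produces a configuration of type $N-1$, and the process does not visit $\mathbf 0$ before that change.
\end{proposition}

\begin{proof}
Put $N'=N-1$ and $j'=j(N')$. We will use $O(k\ell)=O(n)$ arrival times, counting those in at most three applications of Lemma~\ref{lem:sweep} per track. Their routes are deterministic and have length at most $450w$. Their starting times are stopping times defined from the clocks alone. By \eqref{eq:punctual}, all of them are punctual with probability $1-O(ne^{-k})$, and we assume this. We describe the process up to the first change of an output.

\emph{The gates.} The digits $y_{j(N)},\dots,y_1$ flip once each, in this order, along the route $\mathsf g_{j(N)},\dots,\mathsf g_1$. No other digit changes. Afterwards $y_j=N'_j$ for all $j$, and all gates are stable. In particular, the outputs are $x_j=N_j'\oplus N'_{j+1}$. They are not all zero because $N'\ge1$, so the process avoids $\mathbf 0$.

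\emph{The ticks.} For $i\in\{0,1,2\}$ and $1\le j\le k$, let $t_{i,j}$ be the arrival time from $0$ of the route
\[
\mathsf g_{j(N)},\dots,\mathsf g_1,\quad\mathsf d_1,\dots,\mathsf d_{150wi},\quad\mathsf s_0,\mathsf s_1,\dots,\mathsf s_j .
\]
Since $2k+1\le w$, we have
\begin{equation}\label{eq:ticks}
150wi-w\le t_{i,j}\le150wi+2w .
\end{equation}
The bits $e_0,e_1,e_2$ flip once each, at well separated times. Thus $c_j^*$ flips exactly at $t_{0,j}$, $t_{1,j}$ and $t_{2,j}$. Before $t_{0,j}$ we have $c_j=c_j^*=N_1$, so the value of $p_j$ has no effect. From $t_{0,j}$ on we have $p_j=N_j'$. Induction on $j$ now shows that
\begin{itemize}
\item a track $j\le j'$ has exactly one tick, at $t_{0,j}$;
\item a track $j>j'$ has exactly three ticks, at $t_{0,j},t_{1,j},t_{2,j}$.
\end{itemize}
Consecutive ticks of a track are between $147w$ and $153w$ apart. By Lemma~\ref{lem:sweep}(i), its wires settle between ticks.

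\emph{The walls before the first tick.} If $N'_j=0$, then either $j=j(N)$, or $j>j(N)$ and $N_j=0$. The input of such a track does not change, and its wall stays at $\ell$.

Now let $N_j'=1$. If $j<j(N)$, the $z$-bits of the track are constant until its input flips. This happens before $t_{0,j}$ and creates a wall at $0$. If $j>j(N)$, the input is constant and the wall starts at or below $60w$. In both cases \eqref{eq:speed} shows that the wall cannot pass $70w$ before time $9w$. Since $t_{0,j}\le2w$, Lemma~\ref{lem:sweep}(ii) applies at the first tick.

\emph{The track $j'$.} This track has no further tick. Its wall reaches $\ell$ at the time $T=\varphi_\ell$ of Lemma~\ref{lem:sweep}. The route has length $450w-1$ and starts at $t_{0,j'}\in[0,2w]$, so
\[
448w\le T\le453w .
\]

\emph{The tracks $j>j'$ with $N_j'=1$.} By \eqref{eq:ticks}, $T-t_{2,j}$ lies between $146w$ and $154w$. So each tick is followed by the next tick, or by time $T$, after a delay between $146w$ and $154w$. If Lemma~\ref{lem:sweep}(ii) applies at a tick at time $s$, then
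\[
\varphi_1\le s+101w\qquad\text{and}\qquad\varphi_{60w+1}\ge s+159w .
\]
At the end of the delay the wall is therefore at or below $60w$, and the lemma applies again. Thus these walls never pass $90w$, and they are at or below $60w$ at time $T$.

We conclude that the first output to change is $x_{j'}$, at time $T$. By then the delay line, the selectors and all wires have settled. The configuration at time $T$ has type $N'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

With $\beta=3n$ and $n$ large, we have $\delta=14ne^{-3n/2}\le2^{-n-1}$. Proposition~\ref{prop:spectrum} gives (b), and Fact~\ref{fact:converse} then gives (a).

For (c), start the zero-temperature process from a configuration $\sigma$ of type $2^k-1$. Apply Proposition~\ref{prop:round} and the strong Markov property $2^k-2$ times. With probability $1-O(n(2/e)^k)=1-o(1)$, the process passes through all the types down to $1$ and avoids $\mathbf 0$ until the last of these rounds ends. Each round contains at least one ring. So with probability $1-o(1)$, the configuration after $t=2^{k-1}$ rings is not $\mathbf 0$.

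The successive ringing sites are independent and uniform. By Lemma~\ref{lem:response}, we can couple this process with the Glauber dynamics for $\mu$ so that they agree for $t$ updates, except with probability at most $7te^{-\beta}=o(1)$. Hence $P^t(\sigma,\mathbf 0)=o(1)$.

On the other hand, $\mathbf 0$ is the only minimizer of $\cH$ by Lemma~\ref{lem:unique}. Therefore $\mu(\mathbf 0)\ge1-8^ne^{-3n}=1-o(1)$. It follows that $\tmix>2^{k-1}$, and $k=\Theta(\sqrt n)$. Finally, \eqref{eq:range} gives
\[
\log(1/\mu_{\min})\le\beta\max\cH+n\log8=O(2^kn^4),
\]
which proves the second bound in (c). \qed

\section{Rapid mixing from a typical start}

Throughout this section $\mu$ is as in Theorem~\ref{thm:typical}, and inner products are taken in $L^2(\mu)$. For $f\in L^2(\mu)$ and $t\in[0,1]$, let $T\subseteq V$ contain each site independently with probability $t$, and put
\[
\Phi(t)=\E_T\big\|\E[f\mid\sigma_T]\big\|^2 .
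\]
We bound $\Phi$ from above for functions of high degree, and from below in terms of $\langle f,\cL f\rangle$. The upper bound is in the spirit of \cite{CGMV26,KP23} and is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:decay}
Suppose that $\|f\|=1$ and that $f$ is orthogonal to every function of fewer than $i$ sites. Then for $0<\theta<1$,
\[
\Phi(1-\theta)\le\exp\left(-\frac{i\,\theta^{C+1}}{C+1}\right).
\]
\end{proposition}

The lower bound adapts the small-component argument of \cite{CLV21,JPV21}.

\begin{proposition}\label{prop:lower}
If $\|f\|=1$ and $\theta=1/(8e\Delta)$, then
\[
\Phi(1-\theta)\ge\exp\big(-12\,\theta\,(1-\eta)^{-2C}\langle f,\cL f\rangle\big).
\]
\end{proposition}

\begin{proof}
Let $S$ contain each site independently with probability $2\theta$. Let $S'$ keep each element of $S$ independently with probability $1/2$. Then $\Phi(1-\theta)=\E\langle f,P_{S'}f\rangle$.

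Fix $S$ and the spins outside it. The conditional measure is a product over the components $U$ of $G[S]$, and $P_{S'}$ is the tensor product of the operators $P_{S'\cap U}$. These are independent for different $U$. Each dominates $P_U$, and equals the identity with probability $2^{-|U|}$. Therefore
\[
\E_{S'}P_{S'}\succeq\prod_U\big(P_U+2^{-|U|}(I-P_U)\big)=2^{-\sum_U|U|(I-P_U)} .
\]
Jensen's inequality, applied to the spectral measure of $f$ and to the choice of $S$, gives
\[
-\log\Phi(1-\theta)\le(\log2)\,\E_S\sum_U|U|\,\langle f,(I-P_U)f\rangle .
\]

In the product of Theorem~\ref{thm:ALO}, at most $2C$ factors are smaller than $1/2$, and each factor is at least $1-\eta$. Hence
\[
\langle f,(I-P_U)f\rangle\le(1-\eta)^{-2C}\,2^{|U|}\sum_{v\in U}\langle f,(I-P_v)f\rangle .
\]
A site lies in at most $(e\Delta)^{r-1}$ connected sets of size $r$ \cite{BCKL13}. After averaging over $S$, the coefficient of $(1-\eta)^{-2C}\langle f,(I-P_v)f\rangle$ is thus at most
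\[
(\log 2)\sum_{r\ge1}r\,2^r(e\Delta)^{r-1}(2\theta)^r=16\,\theta\log2\le12\,\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Let $K$ be as in \eqref{eq:K}. The two propositions give $\langle f,\cL f\rangle\ge(i/K)\|f\|^2$ whenever $f$ is orthogonal to all functions of fewer than $i$ sites. Those functions span a space of dimension at most $\sum_{j<i}\binom nj(q-1)^j$. By the min-max principle, each eigenvalue of $\cL$ is at least $1/K$ times the corresponding eigenvalue for $n$ independent $q$-valued spins. Since $P=I-\cL/n$ is positive semidefinite,
\[
\operatorname{tr}P^{2t}\le\sum_{i=0}^n\binom ni(q-1)^ie^{-2ti/(Kn)}\le\exp\big(qn\,e^{-2t/(Kn)}\big)\le e^{\varepsilon^2}.
\]
By the Cauchy--Schwarz inequality and reversibility,
\[
4\,\E_{\sigma\sim\mu}\|P^t(\sigma,\cdot)-\mu\|_{\mathrm{TV}}^2\le\sum_\sigma\mu(\sigma)\left(\frac{P^{2t}(\sigma,\sigma)}{\mu(\sigma)}-1\right)=\operatorname{tr}P^{2t}-1\le2\varepsilon^2 .\qedhere
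\]
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:decay}}\label{app}

Write $f_T=\E[f\mid\sigma_T]$, and put $D_vf_T=f_T-f_{T-v}$ for $v\in T$. The function $\Phi$ is a polynomial that is positive on $(0,1]$, with $\Phi(1)=1$. Differentiating the law of $T$ gives
\begin{align*}
t\Phi'&=\E\sum_{v\in T}\|D_vf_T\|^2=\E\Big\langle f_T,\sum_{v\in T}D_vf_T\Big\rangle,\\
t^2\Phi''&=\E\sum_{u\ne v\in T}\big(\|f_T\|^2-\|f_{T-u}\|^2-\|f_{T-v}\|^2+\|f_{T-u-v}\|^2\big).
\end{align*}
For $u\notin S$, put $g_u^S=f_{S+u}-f_S$. If $u\ne v$ lie in $T$ and $S=T-u-v$, then
\[
\langle D_uf_T,D_vf_T\rangle=\|f_T\|^2-\|f_{T-u}\|^2-\|f_{T-v}\|^2+\|f_S\|^2+\langle g_u^S,g_v^S\rangle .
\]
Let $\kappa=t/(1-t)$. Adding a site to a set multiplies its probability by $\kappa$. So, with $S$ distributed like $T$,
\[
\E\Big\|\sum_{v\in T}D_vf_T\Big\|^2=t\Phi'+t^2\Phi''+\kappa^2\,\E\sum_{u\ne v\notin S}\langle g_u^S,g_v^S\rangle .
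\]
Given $\sigma_S$, each $g_u^S$ is a function of $\sigma_u$ with mean zero. By spectral independence, the last term is at most
\[
C\kappa^2\,\E\sum_{u\notin S}\|g_u^S\|^2=C\kappa\,t\Phi' .
\]
The Cauchy--Schwarz inequality now gives $(t\Phi')^2\le\Phi\,(t\Phi'+t^2\Phi''+C\kappa\,t\Phi')$. In terms of $\Lambda=t\Phi'/\Phi$, this says that $\Lambda'\ge-C\Lambda/(1-t)$. Hence $(1-t)^{-C}\Lambda(t)$ is nondecreasing on $(0,1)$.

By hypothesis $f_T=0$ whenever $|T|<i$. So $\Phi$ vanishes to order at least $i$ at $0$, and $\Lambda(0^+)\ge i$. Therefore $\Lambda(t)\ge i(1-t)^C$, and
\[
-\log\Phi(1-\theta)=\int_{1-\theta}^1\frac{\Lambda(t)}{t}\,dt\ge\frac{i\,\theta^{C+1}}{C+1}.\tag*{\qed}
\]

\end{document}
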